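# On the Number of Classes That Least Squares Can Discriminate

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares (LS) regression on a label code of centered rank $c-1$, where $c$ is the number of classes, has the same solution subspace as linear discriminant analysis (LDA). We ask whether some code also makes LS as accurate as LDA when the label is read from the fitted values, without a second trained stage. For Gaussian class means, we find the asymptotically exact accuracy of the best code and the best decoder, for every code length. The answer is governed by the Fisher criterion $J$. At bounded signal-to-noise ratio, LS discriminates about $e^{J/2}$ classes and no more, whereas LDA discriminates about $\Lambda^{-1/2}$, where $\Lambda$ is Wilks' lambda. Below the LS limit, $(2+o(1))\,c\log c/J$ dependent variables are necessary and sufficient. At very low noise, the largest fitted value is the wrong one to choose. It is optimal to choose the fitted value closest to the sum of the squared fitted values, and this rule removes class masking.

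## Introduction

Multiclass classification is often reduced to regression. Each class receives a codeword, a linear map is fitted to the codewords by LS, and a point is labeled according to its fitted value. The classical justification is the relation between LS and LDA (Hastie, Tibshirani, and Buja 1994) (Ye 2007). Lee and Kim (2015) identified all codes for which the two methods always have the same solution subspace, and they interpreted the LS solution as clustering each class around its codeword. Equal subspaces do not give equal decisions, however. With one-hot codewords, a class can be *masked*, meaning that its fitted value is never the largest (Hastie, Tibshirani, and Friedman 2009). Since the valid codes form a large family, it is natural to ask whether a better code, or a better reading of the fitted value, closes the gap.

Several lines of work come close to this question. Bing, Li, and Wegkamp (2024) recovered the LDA rule from LS through a $c\times c$ correction that is itself fitted to the labeled data. Thrampoulidis, Oymak, and Soltanolkotabi (2020) computed the error of one-hot LS with the largest-value rule for fixed $c$. Hsu et al. (2009) and Zhang and Scott (2023) gave guarantees for short codes in terms of the regression error. The sharpest results concern linear associative memories with noiseless isotropic inputs in $\mathbb R^d$, Gaussian codewords of length $d$, and inner-product decoding. There, perfect recall has the threshold $d^2=2c\log c$ (Barnfield et al. 2026) (Giorlandino, Goldt, and Maillard 2026), and the best recalled fraction is $\min\{1,d^2/(2c\log c)\}$ (Lee, Iman, and Ahn 2026). Those works optimize the weights for one code ensemble and one decoder. To our knowledge, the accuracy of LS optimized over codes and decoders has not been determined.

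In this paper, we show that with $p$ dependent variables this accuracy is

$$\min\Big\{1,\ \frac pc\max\Big\{1,\frac{J}{2\log c}\Big\}\Big\}\;\Phi\Big(\frac{J/2+\Delta-\log c}{\sqrt V}\Big)+o(1),\tag{1}$$

where $\Delta$ and $V$ are explicit functions of the LDA eigenvalues. The upper bound covers every code and every measurable decoder, for arbitrary anisotropy and noise level. Explicit rules attain it. When $p=d$ and the noise vanishes, the first factor takes the associative-memory form above. The second factor is a limit on the number of classes that no code length can overcome. Comparing (1) with the accuracy of LDA gives a necessary and sufficient condition for the two methods to be equivalent as classifiers.

## Background

### Notation

There are $c$ classes with $N$ training points each in $\mathbb R^d$, and $n=cN$. Let $m_j$ be the class means, $m$ their average, and $M_C=[m_1-m,\dots,m_c-m]$. Scatter matrices are divided by $n$, so $S_B=M_CM_C^T/c$ and $S_T=S_B+S_W$. We assume $S_W\succ0$. Logarithms are natural, and $\Phi$ is the standard normal distribution function. Table 1 lists the other symbols.

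*Table 1: Notation.*

| Symbol | Description |
|---|---|
| $\theta_1,\dots,\theta_d\in[0,1)$ | Eigenvalues of $S_T^{-1}S_B$; $\Theta=\operatorname{diag}(\theta_i)$ |
| $J=\sum\theta_i$ | Optimal Fisher criterion |
| $\Lambda=\prod(1-\theta_i)$ | Wilks' lambda, $\det S_W/\det S_T$ |
| $\Delta=\frac12\log\big(J/\sum\theta_i(1-\theta_i)\big)$ | Low-noise gain; $\Delta\ge0$ |
| $V=J-\frac12\sum\theta_i^2$ | Variance; $J/2\le V\le J$ |
| $\kappa$ | $J/(2\log c)$ |
| $\Psi$ | $\Phi\big((J/2+\Delta-\log c)/\sqrt V\big)$ |
| $C,\ H,\ \nu$ | $c\times c$ centering matrix, its range, and $\nu=\dim H=c-1$ |

### Linear Discriminant Analysis

LDA maximizes $\operatorname{tr}\big((W^TS_TW)^{-1}W^TS_BW\big)$, and the maximum is $J$. As a classifier, it assigns $x$ to the class $j$ that minimizes $(x-m_j)^TS_W^{-1}(x-m_j)$.

### Least Squares

A *code* is a matrix $Z=[z_1,\dots,z_c]\in\mathbb R^{p\times c}$. Its dependent variable matrix is $Y=ZL$, where $L$ is the one-hot label matrix. Let $W$ minimize $\frac1n\|X_C^TW-Y^T\|_F^2+\gamma\|W\|_F^2$, where $X_C$ is the centered data matrix. The fitted value at $x$, without its intercept, is

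$$\hat y=W^T(x-m)=\tfrac1cZs,\qquad s=M_C^T(S_T+\gamma I)^{-1}(x-m)\in H.\tag{2}$$

We call $s$ the *score vector* and take $\gamma=0$ unless stated otherwise. Lee and Kim's condition for subspace equivalence is $\operatorname{rank}(ZC)=c-1$. Under it, $\hat y$ determines $s$, so it suffices to consider $1\le p\le c-1$.

A *decoder* is any measurable map from $(\hat y,x)$ to a label. Both the code and the decoder may depend on $m$, $S_B$ and $S_W$. All other information about the classes must pass through the regression.

### Data Model

Fix $m,S_B,S_W$. Let $U\in\mathbb R^{c\times d}$ be a uniformly random orthonormal frame in $H$, let $k$ be an independent uniform label, and set

$$M_C=\sqrt c\,S_B^{1/2}U^T,\qquad x\mid(U,k)\sim\mathcal N(m_k,S_W).\tag{3}$$

*Accuracy* is the probability of returning $k$. We write $A_{LDA}$ for the accuracy of LDA, and $A_{LS}(p)$ for the supremum over all decoders and all codes with $p$ rows. All limits are taken along arbitrary sequences with

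$$J\to\infty,\qquad d/c\to0.$$

Model (3) comes from the usual random-effects model (Ioffe 2006), in which the class centers are i.i.d. Gaussian and the classes are Gaussian with a common covariance $\Sigma$. Conditionally on $(m,S_B,S_W)$, the sample means have exactly the law (3). For $N\ge2$, a random training point has the law of $x$ up to total variation $O(d/c)$, by Lemma 1 below applied to the $(n-c)$-dimensional residual space.

For a fresh point from a class with center $\mu_k$, the total variation error is at most a constant times

$$\|\Sigma^{-1/2}(m_k-\mu_k)\|+\|\Sigma^{-1/2}S_W\Sigma^{-1/2}-I\|_F$$

(Devroye, Mehrabian, and Reddad 2018), which has mean $O(\sqrt{d/N})$. Our results therefore describe training accuracy for every $N\ge2$, and test accuracy when $N\gg d$.

## Theoretical Analysis

We first introduce a new decoder. We then derive the distribution of the scores, prove upper and lower bounds, and combine them.

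### A Decoder That Removes Masking

The one-hot fitted values, including the intercept, are $\pi_j=(1+s_j)/c$. Since $\sum_js_j=0$,

$$\arg\min_j\Big|\pi_j-\sum_i\pi_i^2\Big|=\arg\min_j\big|s_j-\|s\|^2/c\big|.\tag{4}$$

The equation $\pi_j=\|\pi\|^2$ describes the sphere with diameter $[0,e_j]$, so we call (4) the *Thales rule*. The following proposition does not use model (3).

**Proposition 1.** *Fix $d<c$, and let $x$ have mean $m_k$ and covariance $S_W$. For Lebesgue-almost every choice of class means, the Thales rule returns $k$ with probability tending to one as $S_W\to0$.*

*Proof.* Almost everywhere, $\Pi=M_C^T(M_CM_C^T)^{-1}M_C$ is a well-defined orthogonal projection. At $S_W=0$ and $x=m_k$ we have $s=c\Pi e_k$, so $\|s\|^2/c=c\Pi_{kk}=s_k$.

A class $j\ne k$ ties only if $\Pi_{jk}=\Pi_{kk}$, which is a rational equation in the means. If it held identically, symmetry would also give $\Pi_{jk}=\Pi_{jj}$. Then $\Pi(e_j-e_k)=0$, so $m_j=m_k$ identically, which is false. Ties thus occur on a null set, and continuity finishes the proof. □

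In contrast, $s_j$ is an affine function of $m_j$ for a given direction $S_T^{-1}(x-m)$. Only vertices of the convex hull of the means can have the strictly largest score.

### Distribution of the Scores

The first lemma is due to Diaconis and Freedman (1987). We include the proof because we need the pointwise bound.

**Lemma 1.** *Let $\ell+3<\nu$. The first $\ell$ coordinates of a uniform point on the sphere of radius $\sqrt\nu$ in $\mathbb R^\nu$ have a density at most $(1-(\ell+3)/\nu)^{-1}$ times the standard Gaussian density. In particular, the total variation distance is at most $(\ell+3)/\nu$.*

*Proof.* Let $\ell$ be even and $\delta=(\ell+2)/\nu$. At squared norm $u<\nu$, the density ratio is

$$\prod_{i=1}^{\ell/2}(1-2i/\nu)\cdot(1-u/\nu)^{(\ell'-2)/2}e^{u/2},\qquad \ell'=\nu-\ell.$$

The part depending on $u$ is largest at $u=\ell+2$, where it equals

$$\exp\Big(-\frac\nu2\int_0^\delta\log(1-y)\,dy\Big)\le\prod_{i=1}^{\ell/2+1}(1-2i/\nu)^{-1}.$$

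The ratio is therefore at most $1/(1-\delta)$. For odd $\ell$, take a marginal of the case $\ell+1$. □

From now on, we use affine coordinates in which $m=0$, $S_T=I$ and $S_B=\Theta$. The unit vectors $f_j=\sqrt{c/\nu}\,Ce_j$ satisfy $f_j^Tf_k=-1/\nu$ for $j\ne k$, and $\sum_jf_jf_j^T=(c/\nu)C$. With $a_j=\sqrt\nu\,U^Tf_j$,

$$m_j=\Theta^{1/2}a_j,\qquad x=\Theta^{1/2}a_k+(I-\Theta)^{1/2}\varepsilon,\qquad\varepsilon\sim\mathcal N(0,I).$$

We condition on the label and write $\Pr_k$ when its value matters.

**Lemma 2.** *Let $c$ be large and $j\ne k$. On the event $\|a_k\|^2\le\nu/2$, which has probability $1-o(1)$, the density of $a_j$ given $(a_k,x)$ is at most $13$ times the standard Gaussian density.*

*Proof.* The probability claim follows from $\mathbb E\|a_k\|^2=d$. Given $a_k$, the point $x$ is independent of $U$.

Write $f_j=-f_k/\nu+\sqrt{1-\nu^{-2}}\,f'$ with $f'\perp f_k$. The pair $(U^Tf_k,U^Tf')$ is distributed as the first $d$ coordinates of a random orthonormal pair in $\mathbb R^\nu$. Given $a_k$, we can therefore write

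$$a_j=-a_k/\nu+\Gamma^{1/2}a',\qquad\Gamma=(1+1/\nu)(I-a_ka_k^T/\nu),$$

where $a'$ is as in Lemma 1 with $\ell=d$ and with $\nu-1$ in place of $\nu$. Its density is at most twice the Gaussian density. Also $\det\Gamma\ge1/2$ and $\Gamma^{-1}\succeq(1-1/\nu)I$. On the support $\|a_j\|^2\le\nu$,

$$(1-1/\nu)\|a_j+a_k/\nu\|^2\ge\|a_j\|^2-3.$$

The density ratio is thus at most $2\sqrt2\,e^{3/2}<13$. □

For every $\gamma\ge0$, (2) has the form $s=\sqrt c\,U\Theta^{1/2}Rx$ with a fixed invertible $R$, and $R=I$ when $\gamma=0$. Let $b=b(x)$ be the unit vector along $\Theta^{1/2}Rx$, and put

$$r=\sqrt\nu\,Ub,\qquad t_j=f_j^Tr=a_j^Tb,\qquad t=t_k,\qquad v=x^T\Theta x.$$

Then $s$ equals $r$ times a positive function of $x$. For $\gamma=0$, we have $s_j=\sqrt v\,t_j$ and $\|s\|^2/c=v$.

Rotations of $H$ that fix $f_k$ preserve the law of $U$ and leave $(a_k,x)$ unchanged. Hence

$$r=tf_k+\sqrt{\nu-t^2}\,\frac g{\|g\|}=\sqrt\nu\,\frac{\xi}{\|\xi\|},\qquad\xi=\eta f_k+g,\qquad\eta=\frac{t\,\|g\|}{\sqrt{\nu-t^2}},\tag{5}$$

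where $g$ is standard Gaussian on $H\cap f_k^\perp$ and independent of $(a_k,x)$.

By Lemma 1, replacing $a_k$ with a standard Gaussian vector changes the probability of every event determined by $(a_k,\varepsilon,g)$ by $O(d/c)$. We make this replacement whenever we evaluate such a probability, and discard the event $t^2\ge\nu$, which has probability $o(1)$. After the replacement, $x\sim\mathcal N(0,I)$ and $a_k=\Theta^{1/2}x+(I-\Theta)^{1/2}\zeta$, with $\zeta$ standard Gaussian and independent of $x$. Consequently,

$$t=b^T\Theta^{1/2}x+\sigma\zeta_0,\qquad\sigma^2=b^T(I-\Theta)b\in[1-\max_i\theta_i,\,1],\tag{6}$$

where $\zeta_0\sim\mathcal N(0,1)$ is independent of $x$.

**Lemma 3.** *For every $\gamma$, we have $|t|\le\sqrt J+O_P(1)$ and $\eta=t(1+o_P(1))$. If $J=O(\log c)$, then $\eta^2=t^2+o_P(1)$. For $\gamma=0$,*

$$t=\sqrt v+\sigma\zeta_0=\sqrt J+O_P(1),\qquad\log\frac1\sigma=\Delta+O_P(1),\qquad\frac{t^2-J}{2\sqrt V}\Rightarrow\mathcal N(0,1).$$

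*Proof.* We have $v=J+O_P(\sqrt J)$, and $|b^T\Theta^{1/2}x|\le\sqrt v$. When $\gamma=0$, $b^T\Theta^{1/2}x=\sqrt v$. The claims on $\eta$ follow from $\|g\|^2=\nu+O_P(\sqrt\nu)$ and $J\le d=o(\nu)$.

Let $\gamma=0$. Then $\sigma^2=w/v$ with $w=\sum\theta_i(1-\theta_i)x_i^2$. The ratio $w/\mathbb Ew$ is a convex combination of $\chi_1^2$ variables. It has mean one, and by concavity its logarithm has mean at least $\mathbb E\log\chi_1^2>-\infty$. Its logarithm is therefore bounded in $L^1$, which gives the claim on $\sigma$. Finally,

$$\frac{t^2-J}2=\sum_i\Big[\frac{\theta_i}2(x_i^2-1)+\sqrt{\theta_i(1-\theta_i)}\,x_i\zeta_i\Big]+O_P(1).$$

The summands are independent and centered, with variances $\theta_i-\theta_i^2/2$ and fourth moments $O(\theta_i)$. Lyapunov's theorem applies because $J/V^2\to0$. □

### Accuracy of LDA

Our upper bounds use a standard change of measure (Verdú and Han 1994). Suppose the decision is a function of an observation $O$, and let $Q$ be a probability law. Suppose that each class $k$ in a set $\mathcal K$ has an event $G_k$ with $\Pr_k(O\in E,\ G_k)\le\beta Q(E)$ for all $E$. Since the decision regions are disjoint, the *contribution* of $\mathcal K$ to the accuracy satisfies

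$$\frac1c\sum_{k\in\mathcal K}\Pr\nolimits_k(\text{correct})\le\frac1c\sum_{k\in\mathcal K}\Pr\nolimits_k(G_k^c)+\frac\beta c.\tag{7}$$

Throughout, let $\lambda=J^{1/4}$. The next result is our benchmark. It transfers the known normal approximation for Gaussian codebooks, as in Scarlett, Tan, and Durisi (2017), to model (3).

**Proposition 2.** $A_{LDA}=\Phi\big((\tfrac12\log\frac1\Lambda-\log c)/\sqrt J\big)+o(1)$.

*Proof.* Let $\mathcal L_j$ be the ratio of the densities of $\mathcal N(m_j,I-\Theta)$ and $\mathcal N(0,I)$ at $x$. LDA maximizes $\mathcal L_j$.

Apply (7) with $O=(U,x)$, with $x$ standard Gaussian and independent of $U$ under $Q$, and with $G_k=\{\mathcal L_k\le ce^{-\lambda}\}$. This gives $A_{LDA}\le\Pr(\mathcal L_k>ce^{-\lambda})+e^{-\lambda}$.

For fixed $x$, the mean of $\mathcal L_j$ over a standard Gaussian $a_j$ is one. Lemma 2, Markov's inequality and a union bound give $A_{LDA}\ge\Pr(\mathcal L_k>ce^{\lambda})-13e^{-\lambda}-o(1)$.

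Finally, $\log\mathcal L_k=\frac12\log\frac1\Lambda+\sum_i\frac12(x_i-\varepsilon_i)(x_i+\varepsilon_i)$. The $i$-th summand is $\sqrt{\theta_i}$ times a product of two independent standard normals. Lyapunov's theorem finishes the proof. □

### Upper Bounds for All Codes and Decoders

The first bound holds even if the decoder sees the whole score vector.

**Lemma 4.** *For every code, decoder and $\gamma\ge0$, a fixed set $\mathcal K$ of classes contributes at most*

$$\frac{|\mathcal K|}c\Pr\Big(\frac{\eta^2}2+\log\frac1\sigma>\log c-\lambda\Big)+o(1).\tag{8}$$

*For $\gamma=0$, this is at most $|\mathcal K|\Psi/c+o(1)$.*

*Proof.* By (5), the decision is a function of $O=(x,\xi)$. Under $Q$, let $x$ and $\xi$ be independent standard Gaussians on $\mathbb R^d$ and $H$. In the decomposition $\xi=\eta f_k+g$, the pair $(x,g)$ has the same law under $Q$ and under $\Pr_k$. Under $Q$, $\eta$ is an independent standard normal.

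Under $\Pr_k$ and given $(x,g)$, the density of $t$ is at most $1/(\sigma\sqrt{2\pi})$ by (6). The map $t\mapsto\eta$ is increasing, with derivative at least $\|g\|/\sqrt\nu$. The event $\{\|g\|^2\ge\nu/4,\ t^2<\nu\}$ has probability $1-o(1)$, and on it the likelihood ratio is therefore at most $(2/\sigma)e^{\eta^2/2}$.

Let $G_k$ be the intersection of this event with $\{\eta^2/2+\log(1/\sigma)\le\log c-\lambda\}$. Then (7) with $\beta=2ce^{-\lambda}$ gives (8).

For $\gamma=0$, pass to a subsequence. If $J/\log c\to\infty$, then $\Psi\to1$ and the claim is trivial. If $J=O(\log c)$, Lemma 3 shows that the probability in (8) is $\Psi+o(1)$. □

A short code sees only part of the score vector. Let $P$ be the orthogonal projection onto $\operatorname{ran}(CZ^T)$, and call $h_k=\|Pf_k\|^2$ the *leverage* of class $k$. The classes share the budget

$$\sum_kh_k=\frac c\nu\operatorname{tr}P\le\frac{cp}\nu.\tag{9}$$

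**Lemma 5.** *Fix $\delta\in(0,1)$ and suppose $p\le(1-\delta)c$. For every code, decoder and $\gamma\ge0$, the classes with $h_k\le(1-\delta)/\max\{1,\kappa\}$ contribute $o(1)$.*

*Proof.* Rescale $r$ to

$$r'=\sqrt{\frac{\nu-1}{\nu-t^2}}\;r=\eta'f_k+\sqrt{\nu-1}\,\frac g{\|g\|},\qquad\eta'=t\sqrt{\frac{\nu-1}{\nu-t^2}}.$$

Since $Zr=ZPr$, the decision is a function of $O=(x,t,Pr')$. The law of $(x,t)$ does not depend on $k$. Under $Q$, keep this law and let $Pr'\sim\mathcal N(0,P)$ independently.

The restriction of $P$ to $H\cap f_k^\perp$ has rank at most $p$. By Lemma 1 in dimension $\nu-1$, for large $c$ the law of $Pr'$ given $(x,t)$ is at most $2/\delta$ times

$$\mathcal N\big(\eta'Pf_k,\ P-Pf_kf_k^TP\big).$$

This Gaussian law differs from $\mathcal N(0,P)$ only in the coordinate $y=f_k^TPr'/\sqrt{h_k}$, whose variance is $1-h_k\ge\delta$. (Set $y=0$ if $h_k=0$.) The likelihood ratio with respect to $Q$ is thus at most $2\delta^{-3/2}e^{y^2/2}$.

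Under $\Pr_k$, the variable $y-\eta'\sqrt{h_k}$ has second moment at most one. Also $Jh_k\le2(1-\delta)\log c$. By Lemma 3, the event $G_k=\{y^2/2\le(1-\delta/2)\log c\}$ has probability $1-o(1)$, uniformly over these classes. Apply (7) with $\beta=2\delta^{-3/2}c^{1-\delta/2}$. □

### Codes and Decoders That Attain the Bounds

**Lemma 6.** *The largest-score rule has accuracy $\Phi\big((J/2-\log c)/\sqrt V\big)+o(1)$. If $\Delta\to\infty$, the Thales rule has accuracy $\Psi+o(1)$.*

*Proof.* On the event of Lemma 2 and given $(a_k,x)$, each $t_j$ with $j\ne k$ has a density at most $13$ times the standard normal density.

For $t>0$, the largest-score rule therefore fails with conditional probability at most $13ce^{-t^2/2}$. This tends to zero on $\{t^2/2\ge\log c+\lambda\}$, so Lemma 3 gives the lower bound.

For the upper bound, we may assume $J=O(\log c)$ as in Lemma 4. Realize $g$ as the projection of a standard Gaussian $g'\in\mathbb R^c$. Then $f_j^Tg=\sqrt{c/\nu}\,g'_j+O_P(c^{-1/2})$, uniformly in $j\ne k$. By (5), $\max_{j\ne k}t_j=\sqrt{2\log c}+o_P(1)$. Success forces $t^2/2\ge\log c-o_P(\sqrt J)$, and Lemma 3 applies again.

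The Thales rule fails only if $|t_j-\sqrt v|\le\sigma|\zeta_0|$ for some $j\ne k$. The conditional probability of this event is at most

$$13\,c\,\sigma|\zeta_0|\exp\big(-v/2+\sigma|\zeta_0|\sqrt v\big).$$

If $\Delta\to\infty$, then $\sigma=o_P(1)$, and the logarithm of this bound is $\log c-\Delta-t^2/2+o_P(\sqrt J)$. Lemma 3 gives accuracy at least $\Psi-o(1)$, and Lemma 4 gives the reverse inequality. □

When $\kappa>1$, a class needs only leverage $1/\kappa$, so one row of the code can serve $\kappa$ classes. Algorithm 1 divides the budget (9) equally among $q$ classes and gives up the rest. Lee, Iman, and Ahn (2026) likewise write only a subset of items into an overloaded memory.

**Algorithm 1** Short-code LS ($p<q\le c$)

1. Draw a uniformly random subset $F\subseteq\{1,\dots,\lfloor(q-1)/2\rfloor\}$ of size $\ell=\lfloor p/2\rfloor$.
2. Set $z_j=\sqrt{2/q}\,\big(\cos\frac{2\pi aj}q,\ \sin\frac{2\pi aj}q\big)_{a\in F}$ for $j\le q$, and $z_j=0$ for $j>q$.
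3. Solve LS with $Y=ZL$.
4. **return** the $j\le q$ whose codeword is nearest to $\hat y$.

**Lemma 7.** *Fix $\delta\in(0,1)$. If $p/\log c\to\infty$ and $q\le(1-\delta)p\kappa$, then Algorithm 1 has accuracy $q/c-o(1)$.*

*Proof.* The rows of $Z$ are orthonormal and centered, and $\|z_j\|^2=h=2\ell/q$ for $j\le q$. For distinct $j,k\le q$, the ratio $z_j^Tz_k/h$ is the average of $\cos(2\pi a(j-k)/q)$ over $a\in F$. The sum of these cosines over all admissible $a$ is $0$, $-\frac12$ or $-1$.

Put $\mu=2\sqrt{\log c/\ell}=o(1)$. By Hoeffding's (1963) inequality for sampling without replacement, the average exceeds $\mu$ with probability at most $e^{-\ell\mu^2/2}=c^{-2}$. There are fewer than $c$ differences $j-k$ modulo $q$. So with probability $1-o(1)$, all pairs satisfy $z_j^Tz_k\le\mu h$. Fix such an $F$ and a label $k\le q$.

The codewords have equal norms, so the decoder maximizes

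$$\frac{z_j^TZ\xi}{\sqrt h}=\eta\sqrt{\frac c\nu}\,\frac{z_j^Tz_k}{\sqrt h}+\frac{z_j^TZg}{\sqrt h}.$$

The last terms are centered Gaussians with variance at most one. With probability $1-o(1)$, class $k$ therefore leads every competitor by at least $(1-\mu)\eta\sqrt h-\sqrt{2\log c}-O_P(1)$. This is positive with probability $1-o(1)$, because $\eta=\sqrt J(1+o_P(1))$ and $Jh\ge2(1-1/p)\log c/(1-\delta)$. □

### Decision Equivalence of LDA and LS

We can now prove (1).

**Theorem 1.** *Uniformly in $1\le p\le c-1$,*

$$A_{LS}(p)=\min\Big\{1,\ \frac pc\max\{1,\kappa\}\Big\}\,\Psi+o(1).$$

*For $p=c-1$, every code of centered rank $c-1$ attains this value, using the Thales rule if $\Delta\ge J^{1/4}$ and the largest-score rule otherwise.*

*Proof.* For the upper bound, fix $\delta\in(0,1)$ and suppose first that $p\le(1-\delta)c$. By (9), the classes not covered by Lemma 5 form a fraction at most

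$$\min\Big\{1,\ \frac{p\max\{1,\kappa\}}{(1-\delta)\nu}\Big\}.\tag{10}$$

Lemma 4, applied to these classes, bounds the accuracy by (10) times $\Psi$, plus $o(1)$. If $p>(1-\delta)c$, then (10) equals one and Lemma 4 alone gives the same bound. Let $\delta\to0$.

The statement for $p=c-1$ follows from Lemma 6, since a gain $\Delta<J^{1/4}$ changes $\Psi$ by $o(1)$.

For the general lower bound, pass to a subsequence along which $\kappa$ and $p\kappa/c$ converge in $[0,\infty]$.

- **Case $\lim\kappa\le1$.** The claimed value is $(p/c)\Psi+o(1)$. Take $Z=[I_p\ \ 0]$ and apply the appropriate rule to the first $p$ scores, computing $v$ from $x$. A class $k\le p$ that wins among all classes also wins among the first $p$.
- **Case $\lim\kappa>1$.** Here $\Psi\to1$. If $p\kappa/c\to0$, there is nothing to prove. Otherwise $p/\log c$ is at least a constant times $c/J\ge c/d\to\infty$. For small $\delta$, the integer $q=\min\{c,\lfloor(1-\delta)p\kappa\rfloor\}$ exceeds $p$. Apply Lemma 7 and let $\delta\to0$. □

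For $\kappa$ bounded above one, the shortest code with accuracy $1-o(1)$ has $(2+o(1))\,c\log c/J$ rows. The LDA *subspace* can be much cheaper. Any code of centered rank $d$ recovers it almost surely, because $ZU$ then has rank $d$.

Regularization does not move these thresholds unless the noise is extremely small.

**Theorem 2.** *Suppose $\log\frac1{1-\max_i\theta_i}=o(\log c)$. For every choice of $\gamma\ge0$, every code with $p$ rows and every decoder, the accuracy is at most $\min\{1,pJ/(2c\log c)\}+o(1)$. It tends to zero if $\limsup\kappa<1$.*

*Proof.* Pass to a subsequence along which $\kappa$ converges. If the limit is below one, Lemma 3 and (6) give $\eta^2/2+\log(1/\sigma)\le(\kappa+o_P(1))\log c$, so (8) tends to zero. Otherwise, Lemma 5 and (9) bound the accuracy by (10) plus $o(1)$. Let $\delta\to0$. □

The next theorem is the counterpart, for decisions, of Lee and Kim's condition for subspaces. Their condition involves only the code, while this one involves only the data.

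**Theorem 3.** *Fix a sequence of spectra with $J\to\infty$ and $\log d=o(J)$. Then $A_{LDA}-A_{LS}(c-1)\to0$ for every sequence $c$ with $d/c\to0$ if and only if*

$$\log(1/\Lambda)-J=o(\sqrt J).$$

*Proof.* Let $D=\frac12(\log(1/\Lambda)-J)$, so that $D\ge\frac14\sum\theta_i^2$. If $D=o(\sqrt J)$, then $\Delta\to0$ and $V/J\to1$. The formulas of Proposition 2 and Theorem 1 then differ by $o(1)$.

Conversely, Jensen's inequality with weights $\theta_i/J$ gives

$$\Delta\le\frac1{2J}\sum_i\theta_i\log\frac1{1-\theta_i}\le\frac DJ+\frac12.$$

Take $c=\lceil e^{J/2+\Delta}\rceil$, which satisfies $d/c\to0$. Then $A_{LS}(c-1)\to\frac12$, while $A_{LDA}=\Phi((D-\Delta)/\sqrt J)+o(1)$. Equality of the limits forces $D=o(\sqrt J)$. □

Table 2 summarizes the critical numbers of classes. Each transition takes place within a factor $e^{O(\sqrt J)}$ of the listed value.

*Table 2: Number of classes at which the accuracy passes through one half.*

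| Method | General spectrum | $S_B=\rho S_W$ |
|---|---|---|
| LS, largest score | $e^{J/2}$ | $e^{d\rho/(2+2\rho)}$ |
| LS, best code and decoder | $e^{J/2+\Delta}$ | $\sqrt{1+\rho}\;e^{d\rho/(2+2\rho)}$ |
| LDA | $\Lambda^{-1/2}$ | $(1+\rho)^{d/2}$ |

As the signal-to-noise ratio $\rho$ grows, the largest-score rule saturates at $e^{d/2}$. The same exponent appears for noiseless Gaussian patterns in dense associative memories (Lucibello and Mézard 2024). LDA gains a factor $\sqrt{1+\rho}$ in each of the $d$ dimensions, and the best LS decoder recovers exactly one such factor. Between the last two transitions, LDA is almost always right and every LS code and decoder is almost always wrong, even when the solution subspaces coincide.

## Computational Complexity Analysis

The Thales rule adds $O(c)$ operations per test point to one-hot LS and needs no further training. Algorithm 1 solves for at most $p$ right-hand sides instead of $c-1$. At the threshold, this reduces their number and the storage for $W$ by the factor $\kappa$. Its decoding step is a single discrete Fourier transform of length $q$.

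## Conclusion

We determined the accuracy of LS classification under the best code and decoder of every length. The Fisher criterion fixes both the number of classes that LS can discriminate and the number of dependent variables it needs. The only correction is the low-noise gain $\Delta$, which the Thales rule attains.

The results are asymptotic and assume balanced classes with Gaussian means. Special configurations can behave better: with isotropic scatter matrices and centered means of equal norm, the largest-score rule coincides with LDA. The upper bounds also do not apply to a second stage fitted to the labeled data, such as the nearest-centroid step of Lee and Kim (2015) or the correction of Bing, Li, and Wegkamp (2024). Theorem 3 identifies when such a stage can be omitted without loss.
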